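# Optimal Rates for Nonsmooth Regularized Risk Minimization with Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

When the loss and the regularizer are both nonsmooth, smoothing with continuation reduces the optimization error as $1/T$ after $T$ passes over the data, and as $1/T^2$ under strong convexity. The lower bounds that match these rates need a dimension $d$ at least comparable to the sample size $n$. In this paper, we determine the optimal rates in the opposite regime, where $n$ is at least a fixed power of $d$. Up to logarithmic factors, and for $T$ up to $\sqrt d$, they are
$$\frac{\sqrt d}{n\,T^{3/2}}\ \text{ on general convex problems},\qquad \frac{d}{n^2\,T^{3}}\ \text{ on strongly convex problems}.$$
The upper bounds come from a continuation algorithm based on entropic smoothing. It uses only values and subgradients of the individual losses, and allows any convex regularizer. The lower bounds hold for all randomized algorithms, even those with exact proximal operators of the losses. The results concern oracle complexity, and the required power of $d$ is large.

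## 1 Introduction

Many learning methods minimize the average of $n$ convex losses plus a convex regularizer on $\mathbb R^d$. For smooth losses, variance reduction and acceleration solve this problem efficiently. For nonsmooth losses, such as the hinge loss and its structured variants, progress is much slower. Call $n$ accesses to individual losses a *pass*. After $T$ passes, stochastic subgradient descent (SGD) has error $O(1/\sqrt{nT})$.

Nesterov (2005) obtained a faster rate in $T$ by smoothing the loss. Zheng, Zhang, and Kwok (2016) decreased the smoothing parameter in stages. They proved rates of $O(1/T)$ on general convex problems and $O(1/T^2)$ on strongly convex ones, with a nonsmooth regularizer allowed. With accelerated variance reduction, the rates become $\tilde O(1/(\sqrt nT))$ and $\tilde O(1/(nT^2))$ (Shalev-Shwartz and Zhang 2014; Allen-Zhu and Hazan 2016; Allen-Zhu 2017). However, these methods need a smoothed gradient or a proximal operator for each loss.

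Woodworth and Srebro (2016) proved that the last two rates are optimal when the dimension is unrestricted. Their hard instances occupy about $n/2$ orthogonal subspaces, so they do not cover problems with many more samples than parameters. Cutting-plane methods do exploit a small dimension, but need on the order of $d$ passes to halve the error (Nemirovsky and Yudin 1983). Dong et al. (2022) improved on this when each loss depends on only a few coordinates.

In this paper, we show that the familiar exponents are not optimal on large samples, and we identify the correct ones. For $G$-Lipschitz losses and a solution within distance $R$, the proposed algorithm reaches accuracy $\epsilon$ with
$$\tilde O\Big(n+(nd)^{1/3}(GR/\epsilon)^{2/3}+\mathrm{poly}(d)\Big)$$
subgradient calls. We prove a matching lower bound that also allows proximal operators. Thus, in this regime, the ability to smooth the losses saves at most logarithmic factors. We also show that methods which stay in the span of their gradients cannot improve on $1/T$.

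**Notation.** $\|\cdot\|$ is the Euclidean norm, $B$ is the unit ball, and $(a)_+=\max(a,0)$. KL is relative entropy and TV is total variation distance. The letters $C$ and $c_0$ denote large and small absolute constants. $\tilde O$ and $\tilde\Theta$ hide powers of logarithms of $n$, $d$ and the inverse relative accuracy.

## 2 Related Work

Randomized smoothing (Duchi, Bartlett, and Wainwright 2012) averages the objective over a fixed perturbation. Bubeck et al. (2019) used it to minimize a Lipschitz convex function in $\tilde O(d^{1/3}\epsilon^{-2/3})$ parallel rounds. Our number of passes is smaller than this by a factor $n^{2/3}$. The exponent $2/3$ also occurs for the maximum of losses (Carmon et al. 2021) and for matrix games (Karmarkar, O'Carroll, and Sidford 2026).

Our smoothing is a Gaussian variant of the entropic barrier (Bubeck and Eldan 2015). It enters the momentum iteration much like Hessian-driven damping (Alvarez et al. 2002). We also use one surrogate per loss (Mairal 2013), accelerated bundle iterations (Lan 2015), cuts at sampled centroids (Bertsimas and Vempala 2004), and constraint sampling (Clarkson 1995). The lower bound combines the wall function of Bubeck et al. (2019) with the chains of Woodworth and Srebro (2016).

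We need the following facts about a random vector $X\in\mathbb R^p$ with density proportional to $e^{-W}$, where $W$ is convex.

- **(F1)** Marginals of $X$ are log-concave. For concave $g$, the function $G_g(t)=\Pr(g(X)\ge t)$ is log-concave (Prékopa 1973).
- **(F2)** For concave $g$, $\Pr(g(X)\ge\mathbb Eg(X))\ge1/e$. This form of Grünbaum's inequality follows from $\ln G_g(\mathbb Eg)\ge\mathbb E\ln G_g(g)\ge-1$.
- **(F3)** $\mathbb EW(X)\le\min W+p$ (Bobkov and Madiman 2011). Hence, if $W$ is a sum of convex functions $W_j$, their Jensen gaps $\mathbb EW_j(X)-W_j(\mathbb EX)$ sum to at most $p$.
- **(F4)** If $W$ is $\sigma^{-2}$-strongly convex, then $\mathrm{Cov}(X)\preceq\sigma^2I$ (Brascamp and Lieb 1976).
- **(F5)** Let $W$ be $\rho$-Lipschitz on a convex body of diameter at most $\rho$ that contains a known ball of radius $1/\rho$. Then $X$ can be sampled within TV distance $1/\rho$ using $\mathrm{poly}(p,\log\rho)$ evaluations and membership tests (Lovász and Vempala 2006). The ellipsoid method supplies the starting point and rounding.

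## 3 Entropic Smoothing with Continuation

Consider the problem
$$\min_x\ P(x)\equiv\frac1n\sum_{i=1}^nf_i(x)+r(x).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $G$-Lipschitz on $\mathbb R^d$. A *call* returns the value and a subgradient of one $f_i$ at one point. The regularizer $r$ is known, proper, closed and convex. Only calls are counted.

Appendix A.6 reduces (1) to a normalized problem. There, the $f_i$ are 1-Lipschitz, and we minimize the sum $F=\sum_if_i$ over $B$ to accuracy $n\epsilon$, where $0<\epsilon<1$. Fix a minimizer $x^*$.

The algorithm runs in stages. Its state is a point $x_0\in B$ together with 1-Lipschitz affine functions $\ell_i\le f_i$. Write $\ell=\sum_i\ell_i$ and $D_i=f_i-\ell_i\ge0$. The state has *gap* $\Delta$ if
$$\ell(x_0)\ge F(x_0)-\Delta\quad\text{and}\quad\ell(x^*)\ge F(x_0)-\Delta.\tag{2}$$
This implies $F(x_0)-F(x^*)\le\Delta$. A stage attempts to halve $\Delta\in[n\epsilon,n]$.

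Let $\beta$ be a small absolute constant, chosen last, and let $\lambda=\ln(nd/(\beta\epsilon))$. The parameters of a stage are
$$M=\frac{\beta\Delta}{\lambda},\qquad k=\Big\lceil\max\{1/\beta,\ (d/M^2)^{1/3}\}\Big\rceil,\qquad\eta=\frac1k,\qquad K=\lceil3k\ln k\rceil,$$
$$\gamma=\frac{kM}{d},\qquad\Lambda=k^2M,\qquad\sigma^2=\frac\gamma\Lambda,\qquad N=\lceil C\lambda(d+kK)\rceil,\qquad\tau=\frac\gamma N.$$
Their logarithms are all $O(\lambda)$ in absolute value. The choice of $k$ ensures
$$\gamma\Lambda\ge1.\tag{3}$$

### 3.1 The Smoothing

Let $V\ge0$ be convex and $4n$-Lipschitz. Its *entropic smoothing* is
$$\psi(x)=\min_{\pi\text{ with mean }x}\Big\{\mathbb E_\pi V+\gamma\,\mathrm{KL}\big(\pi\,\|\,\mathcal N(x,\sigma^2I)\big)\Big\}.\tag{4}$$
Denote the minimizing distribution by $\pi_x$. Unlike a fixed Gaussian, it narrows in the directions in which $V$ grows quickly.

For computation we use a finite version. Let $z=(z_1,\dots,z_N)$ be $\mathcal N(0,\sigma^2I)$ conditioned on $\sum_jz_j=0$, and set
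$$\psi_N(x)=-\tau\ln\mathbb E\exp\Big(-\frac1\gamma\sum_jV(x+z_j)\Big).\tag{5}$$
Let $\tilde\pi_x$ be the law of $x+z_1$ after the law of $z$ is reweighted by the exponential in (5).

**Lemma 1.** The functions $\psi$ and $\psi_N$ are convex, and $\pi_x$ is log-concave. Moreover,
$$V\le\psi\le V+O(\gamma d\lambda),\qquad|\psi-\psi_N|=O(\tau d\lambda),\qquad\mathrm{KL}(\tilde\pi_x\|\pi_x)=O(d\lambda/N).$$

### 3.2 One Stage

Draw $m=\mathrm{poly}(d,k,\lambda)$ independent uniform indices $i_1,\dots,i_m$, with $m$ specified in Appendix A.5. Define
$$\tilde D=\frac nm\sum_jD_{i_j},\qquad w=(\tilde D-2\lambda\Delta/\beta)_+,\qquad\mathcal C=\{c\in B:\ \ell(c)\ge F(x_0)-2\Delta,\ w(c)=0\}.$$
Initially $V=w$. This keeps $\tilde\pi_x$ in a region where most $D_i$ are small.

The stage maintains a working set $S$ and lower models $L_i\le f_i$, with sum $L$. To *cut* $f_i$ at $x$ means to replace $L_i$ by its maximum with a tangent of $f_i$ at $x$. In round $t$, let $x(c)=(1-\eta)x_t+\eta c$, and define
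$$\phi=L-\ell+\psi\ge0,\qquad J(c)=\frac M2\|c\|^2+L(c)+\phi(x(c)).\tag{6}$$
Let $J_N$ be $J$ with $\psi_N$ in place of $\psi$. All minima of $J$ and $J_N$ are over $\mathcal C$. Let $\nu$ have density proportional to $e^{-J_N/\tau}$ on $\mathcal C$, and define its free energy
$$\Phi=-\tau\ln\Big(\frac1{\mathrm{vol}\,\mathcal C}\int_{\mathcal C}e^{-J_N/\tau}\Big).$$
Both $\nu$ and $\tilde\pi_x$ are marginals of log-concave densities that can be evaluated, up to normalization, with $(N+1)m$ calls. Sampling them therefore needs no pass over the data. Finally, set $\omega=1/300$.

---

**Algorithm 1.** One stage of entropic continuation.

**Input:** $x_0$, the $\ell_i$, and $\Delta$.

1. Draw the $m$ indices. Give up if $\tilde D(x_0)>\lambda\Delta/\beta$. Set $L_i=\ell_i$, $V=w$ and $S=\emptyset$.
2. For rounds $t=0,\dots,K-1$:
   - Cut every $f_i$ at $x_t$.
   - Draw $\lceil C\lambda\rceil$ *probes* from $\tilde\pi_{x_t}$. Add to $S$ every $i$ with $D_i>\tau$ at some probe.
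   - Repeat the following *step* until the round ends.
     - **(a)** Let $\hat c$ be the average of $\mathrm{poly}(d,k,\lambda)$ samples from $\nu$, and let $\hat x=x(\hat c)$. Write $\delta_i=f_i(\hat x)-L_i(\hat x)$, using the models at this moment.
     - **(b)** Cut each $f_i$, $i\in S$, at $\hat x$. If $\sum_{i\in S}\delta_i\ge(d+1)\tau$, end the step.
     - **(c)** Set $I=\emptyset$ and make draws until $\sum_{i\in I}\delta_i\ge\tau$. With probability $\beta/(n+\beta)$, a draw sets $x_{t+1}=\hat x$ and ends the round. Otherwise it picks a uniform $i$, cuts $f_i$ at $\hat x$, and adds $i$ to $I$ if $i\notin S$.
     - **(d)** If the last index drawn has $\delta_i\ge2\tau$, add it to $S$. With $h$ the tangent of $D_i$ at $\hat x$, set $a=\omega\,(h(\hat x)-h(x_t))$ and add the hinge $u=(h-h(\hat x)+a)_+$ to $V$.
3. Cut every $f_i$ at $x_K$. Find 1-Lipschitz affine $\ell_i'\le L_i$ and a number $b\ge\min_{\mathcal C}L-\Delta/4$ such that $\sum_i\ell_i'\ge b$ on $\mathcal C$.

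**Output:** $x_K$ and the $\ell_i'$ if $b\ge F(x_K)-\Delta/2$. Otherwise give up.

---

The stage also gives up if it exceeds the budgets in Appendix A.5. Each index contributes at most one hinge, so $V$ remains $4n$-Lipschitz. Within a round, $J$ and $\Phi$ never decrease.

Call $\hat c$ a *center* if it is the mean of an exponential tilt $\hat\nu$ of $\nu$ with $\mathrm{TV}(\hat\nu,\nu)\le0.1$. The next lemma shows that small model errors found at a center raise $\Phi$ in proportion.

**Lemma 2.** The average of $q$ independent samples from $\nu$ is a center except with probability $O(d/q)$. For a center, the following hold.

1. $J(\hat c)\le\min J+\zeta$ and $|\Phi-\min J|\le\zeta$, where $\zeta=\Theta(\tau d\lambda)$ is a fixed number.
2. There are $j_i\ge0$ with $\sum_ij_i\le\tau d$ such that cutting any set $I$ at $\hat x$ raises $\Phi$ by at least $\frac18\min\{\tau,\sum_{i\in I}(\delta_i-j_i)\}$.

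The choice of $N$ gives $\zeta\le\gamma/100$, $K\zeta\le M$ and $\mathrm{TV}(\tilde\pi_x,\pi_x)\le\omega^2/2$.

We first analyze an *ideal run*, which has no budgets and uses exact samples. In it, an average that is not a center is replaced by the mean of $\nu$. Also, after probing, $S$ is enlarged if necessary so that
$$\pi_{x_t}(D_i>\tau)\le\omega^2\qquad\text{for all }i\notin S.\tag{7}$$
Here $\pi_{x_t}$ is defined by the function $V$ at the start of the round.

Lemma 2 credits at most $\tau/8$ for a large model error. The following key lemma credits a constant fraction of the whole error, provided that the probes did not see the loss.

**Lemma 3.** In an ideal run, each hinge added in (d) satisfies $a\ge\omega\delta_i/2$ and $\mathbb E_{\pi_{x_t}}u\le a/100$. Adding it raises $\min J$ by at least $a/25$.

Let $\Gamma_t$ be the increase of $\min J$ from the start of the first step of round $t$ to the start of its last step. Let $e_t=\sum_{i=1}^n\delta_i$ be the total model error in that last step.

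**Lemma 4.** In an ideal run, $\mathbb Ee_t\le O(\beta)\,\mathbb E\Gamma_t+O(\zeta)$.

A potential argument bounds the $\Gamma_t$ and gives the guarantee for one stage.

**Proposition 1.** Suppose that the first inequality in (2) holds. Algorithm 1 makes $O(nK\lambda)+\mathrm{poly}(d,k,\lambda)$ calls, and produces an output with probability at least $3/4$. Any output satisfies that inequality with $\Delta/2$ in place of $\Delta$. If the input has gap $\Delta$, the probability of producing an output that does not have gap $\Delta/2$ is at most $\beta/\lambda$.

The smoothing has bias about $\gamma d$. Only a fraction $1/k$ of it reaches the objective, because $J$ contains $\psi$ once rather than once for every past round. We thus need $\gamma d/k\lesssim\Delta$, while (3) needs $\gamma k^2\Delta\gtrsim1$. Together, these give $k^3\Delta^2\approx d$.

### 3.3 General Convex Objectives

---

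**Algorithm 2.** Entropic continuation.

1. Set $x_0=0$ and $\Delta=n$. Let $\ell_i$ be a tangent of $f_i$ at $0$.
2. While $\Delta>n\epsilon$, and at most $\lceil30\lambda\rceil$ times, run Algorithm 1. If it produces an output, take this as the new state and halve $\Delta$.

**Output:** $x_0$.

---

**Theorem 1.** Under Assumption 1, suppose that $P$ has a minimizer within distance $R$ of a given point, and let $0<\epsilon<GR$. With probability at least $2/3$, a point $x$ with $P(x)-\min P\le\epsilon$ is found using
$$\tilde O\Big(n+(nd)^{1/3}(GR/\epsilon)^{2/3}+d^{C}\Big)$$
calls.

When $n\ge d^C$ and $T$ exceeds a polylogarithmic threshold, the error after $T$ passes is $\tilde O(GR\sqrt d/(nT^{3/2}))$. This is smaller than the guarantee of smoothing with accelerated variance reduction by a factor $\sqrt{nT/d}$.

### 3.4 Strongly Convex Objectives

Restarting the method gives the following.

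**Theorem 2.** Under Assumption 1, suppose that $r$ is $\mu$-strongly convex, and let $0<\epsilon<G^2/\mu$. With probability at least $2/3$, accuracy $\epsilon$ is reached using
$$\tilde O\Big(n+\big(ndG^2/(\mu\epsilon)\big)^{1/3}+d^{C}\Big)$$
calls.

## 4 Lower Bounds

For the lower bounds we allow a stronger oracle. A call names an index $i$, and either a point or a proper closed strongly convex function $q$. In the second case, the point is $\arg\min(f_i+q)$. The oracle returns the point, together with the value and the whole subdifferential of $f_i$ there. This includes proximal operators in any metric, and hence the gradients of Moreau envelopes such as the smoothed hinge and absolute losses.

**Theorem 3.** Let $n\ge d$, and let $T$ be an integer with $1\le T\le c_0\sqrt{d/\ln(2nd)}$. Consider any randomized algorithm that makes at most $nT$ calls to this oracle.

1. There is an instance with $r=0$ and a minimizer of norm at most $R$ on which, with probability at least $0.9$, the error is at least
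$$c_0\,\frac{GR\sqrt d}{nT^{3/2}\sqrt{\ln(2nd)}}.$$
2. There is an instance with $r=\frac\mu2\|x\|^2$ on which, with probability at least $0.9$, the error is at least
$$c_0\,\frac{G^2d}{\mu n^2T^3\ln(2nd)}.$$

Changing one sample can move the minimizer of a strongly convex problem by about $G/(\mu n)$. An objective error of $G^2/(\mu n^2)$ guarantees a solution to this resolution. The smoothing guarantee needs about $\sqrt n$ passes for it.

**Corollary 1.** For $n\ge d^C$, the optimal number of passes is $\tilde\Theta(d^{1/3})$, both for accuracy $G^2/(\mu n^2)$ on strongly convex problems and for accuracy $GR/n$ on general convex problems.

Next, we compare with methods that do not probe in random directions. A *span method* starts at $0$ and uses subgradients and Euclidean proximal operators. Its query points and its output lie in the span of the vectors returned so far.

**Proposition 2.** Let $n\ge2d$, and let $T\le d/800$ be a positive integer. For every randomized span method with at most $nT$ calls, there is an instance as in Theorem 3(1) on which the error is at least $c_0GR\sqrt d/(nT)$ with probability at least $0.9$.

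Table 1 collects the rates.

**Table 1.** Error after $T$ passes, with $G=R=\mu=1$ and logarithmic factors omitted.

| Method | Access to the losses | General convex | Strongly convex |
|---|---|---|---|
| SGD | subgradient | $1/\sqrt{nT}$ | $1/(nT)$ |
| Continuation with a batch solver | smoothed gradient | $1/T$ | $1/T^2$ |
| Smoothing with accelerated variance reduction | proximal | $1/(\sqrt nT)$ | $1/(nT^2)$ |
| Cutting planes | subgradient | $e^{-\Omega(T/d)}$ | $e^{-\Omega(T/d)}$ |
| **Theorems 1 and 2** ($n\ge d^C$) | subgradient | $\sqrt d/(nT^{3/2})$ | $d/(n^2T^3)$ |
| **Lower bound** ($n\ge d$, $T\lesssim\sqrt d$) | proximal | $\sqrt d/(nT^{3/2})$ | $d/(n^2T^3)$ |

## 5 Conclusion

We determined the optimal rates of nonsmooth regularized risk minimization on large samples, for up to about $\sqrt d$ passes. The exponents are $3/2$ and $3$, and subgradients suffice to attain them. The algorithm relies on general log-concave sampling and is not intended as a practical solver, so we report no experiments. The lower bound already holds for $n\ge d$. We do not know whether the same rates can be attained on samples that small.

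## References

Allen-Zhu, Z. 2017. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*.

Allen-Zhu, Z., and Hazan, E. 2016. Optimal black-box reductions between optimization objectives. *NeurIPS*.

Alvarez, F.; Attouch, H.; Bolte, J.; and Redont, P. 2002. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*

Bertsimas, D., and Vempala, S. 2004. Solving convex programs by random walks. *J. ACM*.

Bobkov, S., and Madiman, M. 2011. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Trans. Inf. Theory*.

Brascamp, H., and Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Bubeck, S., and Eldan, R. 2015. The entropic barrier: A simple and optimal universal self-concordant barrier. *COLT*.

Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

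Carmon, Y.; Jambulapati, A.; Jin, Y.; and Sidford, A. 2021. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*.

Clarkson, K. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*.

Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811.

Duchi, J.; Bartlett, P.; and Wainwright, M. 2012. Randomized smoothing for stochastic optimization. *SIAM J. Optim.*

Karmarkar, I.; O'Carroll, L.; and Sidford, A. 2026. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

Lan, G. 2015. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.*

Lovász, L., and Vempala, S. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *FOCS*.

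Mairal, J. 2013. Optimization with first-order surrogate functions. *ICML*.

Nemirovsky, A., and Yudin, D. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Math. Program.*

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math.*

Shalev-Shwartz, S., and Zhang, T. 2014. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *ICML*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

Zheng, S.; Zhang, R.; and Kwok, J. T. 2016. Fast nonsmooth regularized risk minimization with continuation. *AAAI*.

## Appendix A: Proofs of the Upper Bounds

Except in the final counts of calls, the constants in $O(\cdot)$ do not depend on $\beta$.

### A.1 Proof of Lemma 1

For $Z\sim\mathcal N(0,\sigma^2I)$, let
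$$\Omega(\theta)=\gamma\ln\mathbb E\exp\big((\langle\theta,Z\rangle-V(Z))/\gamma\big).$$
This function is smooth, strictly convex and superlinear. By the Gibbs variational principle, its conjugate is $\Omega^*(x)=\psi(x)+\frac\Lambda2\|x\|^2$. With $\theta=\nabla\Omega^*(x)$,
$$\frac{d\pi_x}{d\mathcal N(x,\sigma^2I)}(X)=\exp\frac{\langle\theta,X-x\rangle-V(X)+\psi(x)}{\gamma}.\tag{8}$$
Thus $\pi_x$ is log-concave, and (F4) gives $\nabla^2\Omega\preceq I/\Lambda$. So $\Omega^*$ is $\Lambda$-strongly convex, and $\psi$ is convex. We also obtain
$$\Omega^*(y)-\Omega^*(x)-\langle\theta,y-x\rangle=\gamma\,\mathrm{KL}(\pi_y\|\pi_x)\ge\frac\Lambda2\|y-x\|^2,\tag{9}$$
$$\gamma\ln\mathbb E_{\pi_x}e^{\langle v,X-x\rangle/\gamma}\le\frac{\|v\|^2}{2\Lambda}.\tag{10}$$
Jensen's inequality gives $\psi\ge V$. Substituting $\pi=\mathcal N(x,\xi^2\sigma^2I)$ in (4), with a sufficiently small $\xi=e^{-O(\lambda)}$, gives $\psi\le V+O(\gamma d\lambda)$. Convexity of $\psi_N$ follows from (F1).

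Let $p$ be the density of the average of $N$ independent samples from $\pi_x$. Multiplying $N$ copies of (8) gives
$$p(x)=\Big(\frac N{2\pi\sigma^2}\Big)^{d/2}\exp\frac{\psi(x)-\psi_N(x)}\tau.$$
It therefore suffices to show that $|\ln p(x)|=O(d\lambda)$.

The density $p$ is log-concave, with mean $x$ and covariance at most $\sigma^2I/N$. Since Gaussians maximize entropy,
$$\ln p(x)\ge\mathbb E_p\ln p\ge-\tfrac d2\ln(2\pi e\sigma^2/N).$$
In the other direction, $p\le N^d\sup\pi_x$. By (8),
$$\sqrt{\pi_x(X+v)\,\pi_x(X-v)}\ge\pi_x(X)\exp\big(-\|v\|^2/(2\sigma^2)-4n\|v\|/\gamma\big).$$
The left side integrates over $v$ to at most 1. Hence $\sup\pi_x\le e^{O(d\lambda)}$, as required.

Finally, condition the $N$ samples on having average $x$. Each then has law $\tilde\pi_x$. The first $N-1$ have density at most $N^d\sup\pi_x/p(x)=e^{O(d\lambda)}$ relative to $\pi_x^{\otimes(N-1)}$. Superadditivity of relative entropy gives $(N-1)\,\mathrm{KL}(\tilde\pi_x\|\pi_x)=O(d\lambda)$. ∎

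### A.2 Proof of Lemma 2

Use coordinates in which $\nu$ has mean zero and identity covariance, so that $\mathbb E\|\hat c\|^2=d/q$. The one-dimensional marginals are log-concave, so their third moments are bounded. The inequality $e^y\ge1+y+y^2/2+y^3/6$ then gives $\ln\mathbb E_\nu e^{\langle\xi,c\rangle}\ge\|\xi\|^2/4$ for $\|\xi\|\le c_0$.

If $\|\hat c\|$ is below a small constant, the concave function $\langle\xi,\hat c\rangle-\ln\mathbb E_\nu e^{\langle\xi,c\rangle}$ has its maximum inside this ball, with value at most $\|\hat c\|^2$. The maximizing tilt $\hat\nu$ has mean $\hat c$, and the maximum value is $\mathrm{KL}(\hat\nu\|\nu)$. Pinsker's and Markov's inequalities prove the first claim.

For a center, (F2) gives
$$\nu(g\ge\mathbb E_{\hat\nu}g)\ge1/e-0.1\ge1/4\qquad\text{for every concave }g.\tag{11}$$

*Part 1.* Apply (11) to a tangent of $J_N$ at $\hat c$. By (F3) and Markov's inequality, $J_N(\hat c)\le\min J_N+4\tau d$. Next, $J_N$ is $O(n)$-Lipschitz on $\mathcal C$. Shrinking $\mathcal C$ toward its minimizer by a factor $e^{-O(\lambda)}$ shows that $0\le\Phi-\min J_N=O(\tau d\lambda)$. Lemma 1 transfers both bounds to $J$.

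*Part 2.* Let $j_i=\mathbb E_{\hat\nu}L_i(x(c))-L_i(\hat x)$. These are Jensen gaps, so (F3) applied to $\hat\nu$ gives $\sum_ij_i\le\tau d$.

Let $h_i$ be the tangent of $f_i$ at $\hat x$. The function $g(c)=\sum_{i\in I}(h_i-L_i)(x(c))$ is concave, with $\hat\nu$-mean $y=\sum_{i\in I}(\delta_i-j_i)$. The cuts increase $J_N$ by at least $(g)_+$. If $y>0$, then by (11) they increase $\Phi$ by at least
$$\frac\tau4(1-e^{-y/\tau})\ge\frac18\min(\tau,y).\qquad∎$$

### A.3 Proof of Lemma 3

We have $h\le D_i$ and $h(\hat x)=D_i(\hat x)\ge\delta_i\ge2\tau$. By (7) and (F2), $h(x_t)\le\tau$. Hence $s=h(\hat x)-h(x_t)\ge\delta_i/2$, and $a=\omega s\ge\omega\delta_i/2$.

*The mean of the hinge.* For $X\sim\pi_{x_t}$, let $Y=(h(X)-h(x_t))/s$. It is log-concave with mean zero, and $\Pr(Y>1)\le\omega^2$. Both $\Pr(Y\ge0)$ and $\Pr(Y\le0)$ are at least $1/e$. Log-concavity of the survival function and of the distribution function gives
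$$\Pr(Y>y)\le\omega^2e^{1-y}\quad(y\ge1),\qquad\Pr(Y\le1-\omega)\ge e^{-\omega}(1-\omega^2).$$
Therefore
$$\mathbb Eu=s\,\mathbb E(Y-1+\omega)_+\le s\big(\omega(\omega+\omega^2)+\omega^2\big)\le3\omega^2s=a/100.$$

*The increase of $\min J$.* As a function of $x=x(c)$, the term $\frac M2\|c\|^2$ equals $\frac\Lambda2\|x\|^2$ plus an affine function. Thus, at the start of the step, $J=Q+\Omega^*$ for a convex $Q$ that includes the constraint $c\in\mathcal C$.

Let $x^\circ$ be the minimizer and $\theta=\nabla\Omega^*(x^\circ)$, so that $-\theta\in\partial Q(x^\circ)$. Adding $u$ to $V$ decreases $\Omega(\theta)$ by
$$\Xi=-\gamma\ln\mathbb E_{\pi_{x^\circ}}e^{-u/\gamma}.$$
The new conjugate is at least $\langle\theta,x\rangle-\Omega(\theta)+\Xi$. Hence $\min J$ increases by at least $\Xi$. The cuts made in the step can only increase it further.

By (9) and Lemma 2, $\gamma\,\mathrm{KL}(\pi_{\hat x}\|\pi_{x^\circ})\le\zeta\le\gamma/100$. So the two distributions are within TV distance $0.1$. By (9) and (3), we also have $\|\hat x-x^\circ\|\le\gamma/7$.

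Let $g=h-h(\hat x)+a$. It is affine and 2-Lipschitz, with $g(\hat x)=a$ and $u=(g)_+$. There are two cases.

- If $a\le6\gamma$, then (F2) gives $\pi_{x^\circ}(g\ge a)\ge1/4$. Thus $\Xi\ge\frac\gamma4(1-e^{-a/\gamma})\ge a/25$.
- If $a>6\gamma$, then $u\ge g$, (10) and (3) give $\Xi\ge g(x^\circ)-2/\Lambda\ge a-2\gamma/7-2\gamma\ge a/2$. ∎

### A.4 Proof of Lemma 4

Between the starts of the first and last steps of the round, $\Phi$ increases by at most $\Gamma_t+2\zeta$. A step that ends in (b) raises it by at least $\tau/8$. Since $J$ is uniformly bounded and the number of draws is geometric, all the expectations below are finite.

Let $A_t$ be the sum of $\sum_{i\in I}\delta_i$ over the steps of the round. Let $B_t$ be the corresponding sum of the $j_i$. The steps contribute to $A_t$ as follows.

- The last step contributes less than $\tau$.
- A step that adds a hinge contributes at most $1.5\delta_i$. By Lemma 3, this is at most a constant times its increase of $\min J$.
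- Any other step that reaches (c) contributes less than $3\tau$. By Lemma 2, its contribution is at most $\sum_{i\in I}j_i$ plus 24 times its increase of $\Phi$.

Consequently, $A_t\le B_t+O(\Gamma_t+\zeta)$.

At each draw, ending the round is exactly $\beta$ times as likely as drawing any given index. Summing over the draws gives
$$\beta\,\mathbb EA_t=\mathbb E\sum_{i\notin S\cup I}\delta_i,\qquad\beta\,\mathbb EB_t=\mathbb E\sum_{i\notin S\cup I}j_i\le\tau d,$$
where the sums on the right are taken when the round ends. At that time, the indices in $S\cup I$ contribute at most $(d+2)\tau$ to $e_t$. Hence
$$\mathbb EA_t\le\tau d/\beta+O(\mathbb E\Gamma_t+\zeta),\qquad\mathbb Ee_t\le\beta\,\mathbb EA_t+(d+2)\tau.\tag{12}$$
Combining the two inequalities proves the lemma. ∎

### A.5 Proof of Proposition 1

Add a constant to the losses and their models so that $F(x_0)=0$. Since $\mathbb E\tilde D(x_0)\le\Delta$, line 1 gives up with probability at most $\beta/\lambda$. Otherwise, $\mathcal C$ contains all points of $B$ within distance $\Delta/(2n)$ of $x_0$. In particular, it contains a known ball of radius $\Delta/(4n)$, and it contains every $x_t$.

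**Convergence of an ideal run.** Let $\phi_t=\phi(x_t)$ and $\Pi_t=\min J-(1-\eta)\phi_t$, both evaluated just after the cuts at $x_t$. This also defines them for $t=K$. Let $\Gamma=\sum_t\Gamma_t$.

Let $c^*$ minimize the final model $L$ on $\mathcal C$, with value $L^*\in[-2\Delta,0]$. For the final model, $(L-\ell)(c^*)\le2\Delta$. Each hinge satisfies $u\le L_i-\ell_i+a$, and by Lemma 3 the numbers $a$ sum to at most $25\Gamma$. Thus, at all times,
$$\phi(c^*)\le4\Delta+25\Gamma+O(\gamma d\lambda).$$
Evaluate $J$ at $c^*$, use the convexity of $\phi$, and note that $\eta\gamma d\lambda=\beta\Delta$ and $\eta\le\beta$. This gives
$$\Pi_t\le U:=L^*+25\eta\Gamma+C\beta\Delta\qquad(0\le t\le K).\tag{13}$$

Now consider the functions at the start of the last step of round $t$, and write $E(c)=\frac M2\|c\|^2+L(c)$. We have $\phi(x_{t+1})=\phi_{t+1}-e_t$. Also, $L(x_t)=F(x_t)$ throughout the round. Using the initial $\pi_{x_t}$ as a competitor in (4), Lemma 3 gives $\phi(x_t)\le\phi_t+\Gamma_t/4$.

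From $J(\hat c)\le\min J+\zeta$ and the convexity of $L$,
$$L(\hat c)+\phi_{t+1}-(1-\eta)\phi_t\le\Pi_t+\Gamma_t+e_t+\zeta,\tag{14}$$
$$F(x_{t+1})\le(1-\eta)F(x_t)+\eta L(\hat c)+e_t.\tag{15}$$

For $c\in\mathcal C$, put
$$x'=(1-\eta)x_{t+1}+\eta c,\qquad\bar c=\frac{c+(1-\eta)\hat c}{2-\eta}.$$
Then $x(\bar c)=(x'+(1-\eta)x_t)/(2-\eta)$. By convexity,
$$\begin{aligned}E(c)+\phi(x')&\ge(2-\eta)J(\bar c)-(1-\eta)\big(E(\hat c)+\phi(x_t)\big)\\&\ge\min J+(1-\eta)\big(\phi(x_{t+1})-\phi(x_t)-\zeta\big).\end{aligned}$$
The left side is at most the value of $J(c)$ in round $t+1$, because the models only increase. Minimizing over $c$ gives
$$\Pi_{t+1}\ge\Pi_t+\tfrac34\Gamma_t-e_t-\zeta.\tag{16}$$

We now combine these inequalities. First, $\phi_0\le\Delta+O(\gamma d\lambda)=O(\beta k\Delta)$ and $\Pi_0\ge-2\Delta-\phi_0$. Sum (16), and use (13), Lemma 4 and $K\zeta\le\beta\Delta$. For small $\beta$,
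$$\mathbb E\Gamma=O(\beta k\Delta),\qquad\mathbb E[U-L^*]=O(\beta\Delta).\tag{17}$$

Second, sum (14), using $L(\hat c)\ge-2\Delta$ and $K\ge k$. This gives $\frac1K\sum_{t<K}\mathbb E\Pi_t\ge-O(\Delta)$. Sum (16) from $t$ to $K-1$ and average over $t$. With $p_t=(t+1)/K$,
$$\sum_{t<K}p_t\big(\tfrac34\Gamma_t-e_t-\zeta\big)\le U-\frac1K\sum_{t<K}\Pi_t.$$
Lemma 4 then yields
$$\sum_tp_t\,\mathbb E\Gamma_t=O(\Delta),\qquad\sum_tp_t\,\mathbb Ee_t=O(\beta\Delta).\tag{18}$$

Third, let $Y_t=F(x_t)+\eta\phi_t-U$, so that $Y_0\le O(\Delta)$. By (13), (14) and (15),
$$Y_{t+1}\le(1-\eta)Y_t+\eta\Gamma_t+2e_t+\zeta.$$
We have $(1-\eta)^{K-1-t}\le p_t$ at $t=0$ and at $t=K-1$, and hence for all $t$ in between by convexity. Unrolling the recursion and using (18) gives $\mathbb EY_K\le O(\beta\Delta)$.

Together with (17), this shows that $\mathbb E[F(x_K)-L^*]=O(\beta\Delta)$. The random variable is nonnegative. For small $\beta$, it is therefore at most $\Delta/4$ with probability at least $0.99$. In that case $b\ge F(x_K)-\Delta/2$, and the stage produces an output.

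**Line 3 and the new gap.** Run $O(d\lambda)$ iterations of the center-of-gravity method for $\min_{\mathcal C}L$, starting from $B$. Each iteration costs at most $m$ calls. Let $\mathcal C'\supseteq\mathcal C$ be the intersection of $B$ with the feasibility cuts, and let $b=\min_{\mathcal C'}L$, attained at $c'$.

Suppose that $b<L^*-\Delta/4$, and let $\xi=\Delta/(8n)$. Then $L<L^*$ on $(1-\xi)c'+\xi\mathcal C$, so this set survives every cut. Its volume is at least $e^{-O(d\lambda)}\mathrm{vol}\,B$, which is a contradiction once the number of iterations is large enough.

Choose $g_i\in\partial L_i(c')$ whose sum certifies the optimality of $c'$ on $\mathcal C'$. The functions $\ell_i'=L_i(c')+\langle g_i,\cdot-c'\rangle$ then have the required properties.

Since $x_K\in\mathcal C$, any output satisfies the first inequality in (2) with $\Delta/2$. It satisfies the second whenever $x^*\in\mathcal C$. If the input has gap $\Delta$, then $\ell(x^*)\ge-\Delta$ and $\mathbb E\tilde D(x^*)\le\Delta$. Hence $x^*\notin\mathcal C$ with probability at most $\beta/\lambda$.

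**Number of calls.** Every step but the last in a round either raises $\Phi$ by $\tau/8$ or adds at least $\tau$ to $A_t$. By (12) and (17), the expected number of steps is
$$O(\beta k\Delta/\tau+Kd/\beta)=O(Nd\lambda).$$
We allow $H=\lceil CNd\lambda\rceil$ steps, which suffices with probability $0.99$. This bound does not depend on $m$, so we can set $m=\lceil HKd\lambda^2\rceil$.

Let $n(X)=\#\{i:D_i(X)>\tau\}$. We claim that, with probability $0.99$ over the $m$ indices,
$$n(X)\le4\tilde D(X)/\tau+O(nd\lambda/m)\qquad\text{whenever }\|X\|\le n+1.\tag{19}$$
Take a $\tau/8$-net of this ball, of size $e^{O(d\lambda)}$. For each net point $y$, consider the fraction of indices with $D_i(y)>3\tau/4$. By Chernoff's bound and a union bound, each such fraction is either $O(d\lambda/m)$ or at most twice the sampled fraction. If $\|X-y\|\le\tau/8$, then $D_i(X)>\tau$ implies $D_i(y)>3\tau/4$, which in turn implies $D_i(X)>\tau/2$. This proves (19).

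Apply (F3) to the reweighted law of $z$ in (5), which is exchangeable with mean zero. Since $w(x_t)=0$, a probe $X$ satisfies
$$\mathbb Ew(X)\le\gamma d,\qquad\mathbb E\|X-x_t\|^2\le2\sigma^2d\le1.$$
Thus $\Pr(\|X\|>n+1)\le1/n^2$. We also have $\tilde D\le w+2\lambda\Delta/\beta$ and $\Delta/\tau\le Nd\lambda$. So (19) gives
$$\mathbb E\,n(X)=O(nd\lambda/m)+\mathrm{poly}(d,k,\lambda).$$

The $O(K\lambda)$ probes therefore add $O(n/H)+\mathrm{poly}(d,k,\lambda)$ indices to $S$ in expectation. The hinges add at most $H$ more. Cutting these indices in each of $H$ steps costs $O(n)+\mathrm{poly}(d,k,\lambda)$ calls. The full passes and probes cost $O(nK\lambda)$ calls, and the draws cost $O(nK/\beta)$ in expectation. We allow a large constant multiple of the total, which suffices with probability $0.99$.

**The actual run.** Use $\lceil CdH\rceil$ samples in each average. By Lemma 2, all $H$ averages are centers with probability $0.99$.

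An index violating (7) is found by each probe with probability at least $\omega^2/2$. With probability $0.99$, the ideal run therefore never needs to enlarge $S$.

Finally, restrict $z$ to a ball of radius $e^{O(\lambda)}$. This loses negligible mass, because its density is a Gaussian times the exponential of an $e^{O(\lambda)}$-Lipschitz function. By (F5), all samples can then be generated with total TV error $0.01$, using $\mathrm{poly}(d,k,\lambda)$ further calls.

Outside these failure events, the actual and ideal runs can be coupled to coincide. For small $\beta$, all the failure probabilities sum to less than $1/4$. ∎

### A.6 Proofs of Theorems 1 and 2

Consider first the normalized problem. The initial state of Algorithm 2 has gap $n$, and at most $2\lambda$ successful stages are needed. By Proposition 1 and Markov's inequality, $\lceil30\lambda\rceil$ attempts suffice with probability $0.9$. Condition (2) is ever violated with probability $O(\beta)$.

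In every stage, $k=\tilde O(1+d^{1/3}(n\epsilon)^{-2/3})$. If $d^{1/3}(n\epsilon)^{-2/3}\le d$, the total number of calls is
$$\tilde O\big(n+(nd)^{1/3}\epsilon^{-2/3}+d^C\big).$$
Otherwise, we use the center-of-gravity method instead. Its $O(nd\log(2/\epsilon))$ calls already satisfy this bound.

For problem (1), let $f=\frac1n\sum_if_i$ and $\bar r(x)=\inf_y\{r(y)+G\|x-y\|\}$. Since $f$ is $G$-Lipschitz,
$$f(x)+r(y)+G\|x-y\|\ge P(y).$$
Thus $\bar r$ is finite, convex and $G$-Lipschitz. Moreover, $f+\bar r\ge\min P$, with equality at the minimizers of $P$. Given $x$, a point $y$ that attains the infimum within $\epsilon/2$ has $P(y)\le f(x)+\bar r(x)+\epsilon/2$. Apply the normalized result, after translation and rescaling, to the $2G$-Lipschitz losses $f_i+\bar r$ with target accuracy $\epsilon/2$. This proves Theorem 1.

For Theorem 2, start at the minimizer of $r$, whose error is at most $G^2/(2\mu)$. A point with error at most $\epsilon'$ lies within $R=\sqrt{2\epsilon'/\mu}$ of the solution. By Theorem 1, halving $\epsilon'$ costs
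$$\tilde O\big(n+(ndG^2/(\mu\epsilon'))^{1/3}+d^C\big)$$
calls. Repeat each halving logarithmically many times and keep the best point, so that all halvings succeed with probability $2/3$. Summing over the logarithmically many halvings proves the theorem. ∎

## Appendix B: Proofs of the Lower Bounds

Symbols in this appendix are defined afresh.

### B.1 Proof of Theorem 3

Take $G=R=1$, and set
$$k=800T,\qquad\alpha^2=\frac{20\ln(2nd)}d,\qquad p=\Big\lfloor\frac1{16k^2\alpha^2}\Big\rfloor,\qquad m=pk,$$
$$y=\frac1{\sqrt m},\qquad\delta=\alpha\sqrt m,\qquad\theta=4\alpha\delta.$$
The bound on $T$ ensures $p\ge1$. Also, $\alpha\le1$, $m\le d/2$ and $(k+1)\theta\le y/2$.

**The instance.** Draw uniformly random orthonormal vectors $v_{a,j}$, for $a\le p$ and $j\le k$. They define $p$ chains of $k$ *links*:
$$h_{a,1}(x)=\tfrac12\big(y-\langle v_{a,1},x\rangle-\theta\big),\qquad h_{a,j}(x)=\tfrac12\big(\langle v_{a,j-1}-v_{a,j},x\rangle-\theta\big)\quad(j\ge2).$$
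They also define a *wall*:
$$W(x)=\max\Big\{\langle g,x\rangle-\tfrac\delta2\|g\|^2-\delta\ :\ \|g\|\le1,\ \langle g,v_{a,j}\rangle\le\alpha\text{ for all }a,j\Big\}.$$

Give each chain its own group of $s=\lfloor n/p\rfloor\ge2k$ indices. Place its links at distinct uniformly random indices of that group. Let $f_i=\max(0,W,h_{a,j})$ if index $i$ holds link $(a,j)$, and $f_i=\max(0,W)$ otherwise.

These functions are convex, nonnegative and 1-Lipschitz. At the unit vector $x^*=y\sum_{a,j}v_{a,j}$, every link is negative and $W\le ym\alpha-\delta=0$. Thus $F=\sum_if_i$ has minimum zero.

**A simulated oracle.** The first unrevealed link of a chain is its *frontier*. When the algorithm calls the index of a frontier $(a,j)$, the simulator first reveals that link and its vector $v_{a,j}$.

It answers every call using a function $\tilde f_i$ in place of $f_i$. This function omits unrevealed links. It also replaces $W$ by the wall $\tilde W$ that imposes only the constraints of revealed vectors.

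Given the simulated history, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. The underlying subspace has dimension at least $d/2$.

Let $x$ be a point returned by the simulator, or the final output. Let $x_\perp$ be its component orthogonal to the revealed vectors, and let $g(x)$ be the unique maximizer defining $\tilde W(x)$. Both are determined by the history. Consider, for each unrevealed $v$, the inequalities
$$\langle g(x),v\rangle<\alpha,\qquad|\langle x,v\rangle|\le\alpha\|x_\perp\|.\tag{20}$$
By concentration on the sphere, each fails with probability at most $2e^{-d\alpha^2/4}=2(2nd)^{-5}$. Hence (20) holds throughout the run with probability at least $0.99$.

On this event, $W=\tilde W$ near $x$, because $g(\cdot)$ is continuous. Taking $g=x_\perp/\|x_\perp\|$ in the definition of $\tilde W$, or $g=0$ if $x_\perp=0$, gives
$$\|x_\perp\|\le W(x)+\tfrac32\delta.\tag{21}$$
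A link beyond the frontier involves two unrevealed vectors. By (20) and (21), it satisfies
$$h_{a,j}(x)\le\alpha\big(W(x)+\tfrac32\delta\big)-\theta/2<\max(0,W(x)).$$
Therefore $f_i=\tilde f_i$ near $x$, for the index that was called. A local minimizer of a convex function is a global one, so calls that minimize $f_i+q$ are also answered correctly. The simulated and true runs thus coincide.

**Few links are revealed.** In the simulation, the position of a link has no effect before the link becomes the frontier. At that time, its position is uniform over at least $s-k\ge s/2$ indices.

Call a link *cheap* if it is revealed within the first $\lfloor s/100\rfloor$ calls to its group after becoming the frontier. This has probability at most $1/50$. By Markov's inequality, at most $m/4$ links are cheap with probability at least $0.92$.

Every other revealed link accounts for more than $s/100$ calls. There are at most $100nT/s\le200pT=m/4$ such links. So at most $m/2$ links are revealed, and at least $p/2$ chains are unfinished.

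**The error.** Let $x$ be the output. For an unfinished chain, (20) and (21) give
$$\sum_jh_{a,j}(x)=\tfrac12\big(y-\langle v_{a,k},x\rangle-k\theta\big)\ge\frac y4-\frac12(W(x))_+.$$
Its group also contains a loss equal to $(W)_+$. The losses of the group therefore sum to at least $y/4$. With probability at least $0.9$,
$$\frac{F(x)}n\ge\frac{py}{8n}=\frac1{8n}\sqrt{\frac pk}\ge\epsilon_0:=c_0\,\frac{\sqrt d}{nT^{3/2}\sqrt{\ln(2nd)}}.$$
By averaging, the same holds for some fixed instance. Replacing $f_i(x)$ by $GRf_i(x/R)$ proves part 1.

For part 2, choose $R=G\epsilon_0/\mu$ and add $r=\frac\mu2\|x\|^2$. Then $\min P\le\mu R^2/2$, while $P(x)\ge GR\epsilon_0$. The error is at least $G^2\epsilon_0^2/(2\mu)$. ∎

Corollary 1 follows by substituting the two accuracies in Theorems 1 to 3.

### B.2 Proof of Proposition 2

Use the same construction without the wall, with $k=800T$, $p=\lfloor d/k\rfloor$ and $\theta=y/(2k)$. The groups still have size at least $2k$.

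On the span of the revealed vectors, every link beyond a frontier equals $-\theta/2$, so its loss vanishes nearby. By induction, all queries, all answers and the output lie in this span.

The count in B.1 again leaves at least $p/2$ chains unfinished with probability at least $0.92$. Each contributes at least $\frac12(y-k\theta)=y/4$ to $F$. The error is therefore at least $\sqrt{p/k}/(8n)\ge c_0\sqrt d/(nT)$, and rescaling gives the factor $GR$. ∎
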